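\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\un}{\mathsf u}
\newcommand{\no}[1]{\lVert #1\rVert_1}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Robust Pinsker Inequality and the Robustness--Efficiency Trade-off\\ of Loss Minimization over Finite Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

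\begin{document}
\maketitle

\begin{abstract}
Pinsker-type inequalities turn the excess risk of a loss into $\no{\cdot}$ error. We ask how good the resulting estimator can be when the loss may be designed freely for a given model $\cQ$ of at most $M$ distributions on $K$ outcomes. We require that, for every distribution $p$, sample size $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$ every empirical risk minimizer $\hat q\in\cQ$ satisfies
\[
\no{\hat q-p}\le A\cdot\min_{q\in\cQ}\no{q-p}+\sqrt{V\ln(M/\delta)/n}\;.
\]
For every $A\ge(601\ln M)^2$, we prove that the best $V$, in the worst case over models, is
\[
\Theta\Bigl(1+\frac{\ln\min\{K,M\}}{\ln A}\Bigr).
\]
For $K\ge M$, a bounded $V$ therefore forces a factor $A$ polynomial in $M$, whatever the loss, although minimum distance estimation has $A=3$ and bounded $V$. The lower bound concerns the coefficient of $\ln(1/\delta)$, and the loss of efficiency occurs even on uncontaminated data. The upper bound comes from a robust Pinsker inequality.
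\end{abstract}

\section{Introduction and Related Works}

The standard way to fit a model $\cQ$ of distributions on $[K]=\{1,\dots,K\}$ is to choose a loss $\ell(q,k)$ and minimize its average over the sample. Two things are asked of the loss. It should be \emph{efficient}, meaning that the sampling error is small. It should also be \emph{robust}, meaning that the error degrades in proportion to $\opt(p)\coloneqq\min_{q\in\cQ}\no{q-p}$ when the true distribution $p$ lies outside the model. The log loss is efficient but not robust. The Tsallis losses $\ell_\alpha$, or density power divergences, were proposed as a compromise between the two goals \cite{BHHJ}.

Beretta, Cesari and Colomboni \cite{BCC} found the sharp Pinsker inequality for the excess risk $D_\alpha$ of $\ell_\alpha$. For $\alpha\in(1,2]$ it gives $D_\alpha(p\Vert q)\ge\frac12K^{1-\alpha}\no{p-q}^2$. Since also $D_\alpha(p\Vert q)\le\no{p-q}^\alpha/(\alpha(\alpha-1))$, a minimizer $\hat q$ of the expected loss satisfies
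\[
\no{\hat q-p}^2\le\frac{2K^{\alpha-1}}{\alpha(\alpha-1)}\cdot\opt(p)^\alpha .
\]
The resulting error bound is proportional to $\opt(p)$ only at $\alpha=2$, where the factor is $\sqrt K$. This leaves open whether the difficulty belongs to the Tsallis family or to loss minimization itself.

\begin{quote}\centering\itshape
Among all losses, how much efficiency must be given up\\ for a given degree of robustness in $\no{\cdot}$?
\end{quote}

We answer this question for finite models, up to absolute constants. Robustness and efficiency are measured by the numbers $A$ and $V$ in the guarantee
\begin{equation}\label{eq:oracle}
\no{\hat q-p}\le A\cdot\opt(p)+\sqrt{V\ln(M/\delta)/n}\qquad\text{with probability at least }1-\delta,
\end{equation}
where $|\cQ|\le M$. The guarantee is required for all $p,n,\delta$ and all empirical risk minimizers. Write $H\coloneqq\min\{K,M\}$. For $A\ge(601\ln M)^2$, the best worst-case $V$ has order $1+\ln H/\ln A$ (Theorem~\ref{thm:main} and Table~\ref{tab}).

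The result has two halves. For every model and every $\gamma\in(0,1]$, some loss has $A=O(H^\gamma\ln M)$ and $V=O(1/\gamma)$ (Theorem~\ref{thm:upper}). Conversely, for $\max\{2,\ln H\}\le A\le H^{c}$ with $c>0$ absolute, there is a single model on which every loss either fails to be robust with factor $A$, or errs on \emph{clean} data so often that $V=\Omega(\ln H/\ln A)$ (Theorem~\ref{thm:lower}). The lower bound does not assume that the loss is proper, convex or separable.

\begin{table}[t]
\centering
\caption{The best worst-case $V$ in \eqref{eq:oracle}, for $K\ge M$ and $M\to\infty$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Factor $A$ & Order of $V$ & Notes\\ \midrule
$M^\gamma$, fixed $\gamma\in(0,1]$ & $1/\gamma$ & Tight\\
$e^{\sqrt{\ln M}}$ & $\sqrt{\ln M}$ & Tight\\
$(\ln M)^b$, fixed $b>2$ & $\ln M/\ln\ln M$ & Tight\\
$1+600e\ln M$ & Between $\ln M/\ln\ln M$ and $\ln M$ & Gap of $\ln\ln M$\\ \midrule
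$3$ & $1$ & Minimum distance \cite{Yat,DL}\\ \bottomrule
\end{tabular}
\end{table}

\paragraph{Other Robust Estimators.}
The minimum distance estimator satisfies \eqref{eq:oracle} with $A=3$ and $V=O(1)$ \cite{Yat,DL}. See \cite{Bar} for other estimators built from tests, and \cite{KST} for the factor $2$ with outputs outside $\cQ$. These procedures do not minimize a sample average over the model, and our lower bound shows that no procedure of that kind can match them. A flattened log-likelihood has bias $O(\sqrt{\opt(p)\ln M})$ \cite{GKK,KPRW}, which is not proportional to $\opt(p)$.

Trade-offs between variance and sensitivity in regular parametric families go back to Huber \cite{Hub} and Hampel \cite{Ham}. See \cite{RBGB} for a recent treatment of minimum divergence estimators. Haghtalab, Musco and Waggoner \cite{HMW} study losses for large alphabets and prove an impossibility result for local losses. We know of no published result that determines the trade-off in \eqref{eq:oracle} over all losses.

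\paragraph{Origins of the Techniques.}
Lemma~\ref{lem:heat}, and its use to bound gradients, adapt to directed graphs the heat-kernel entropy argument of Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS} for the localization of electrical flows \cite{SRS}. Our logarithmic test functions follow Donsker and Varadhan \cite{DV}. The duality in Lemma~\ref{lem:dual} is a relative of cyclic monotonicity \cite{Roc}. The new ingredients are the evolution equation in Proposition~\ref{prop:test} and the model in Proposition~\ref{prop:hard}.

\section{Robust Pinsker Inequality and the Optimal Trade-off}

Throughout, $K,M\ge2$ are integers, $H=\min\{K,M\}$, and $\Delta^K$ is the probability simplex on $[K]$. We write $e_k$ for the point mass at $k$, and $\chi^2(r\Vert q)=\sum_k(r(k)-q(k))^2/q(k)$.

\begin{definition}
A \emph{model} is a nonempty set $\cQ\subset\Delta^K$ with $|\cQ|\le M$. A \emph{loss} is any function $\ell\colon\cQ\times[K]\to\R$. It is \emph{$(A,V)$-accurate} if the following holds for all $p\in\Delta^K$, $n\ge1$ and $\delta\in(0,1)$. For $Y_1,\dots,Y_n$ drawn independently from $p$, with probability at least $1-\delta$, every minimizer $\hat q\in\cQ$ of $\sum_i\ell(q,Y_i)$ satisfies the inequality in \eqref{eq:oracle}. We denote by $V_{A,K,M}$ the infimum of the $V$ such that every model admits an $(A,V)$-accurate loss.
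\end{definition}

Some restriction on ties is necessary. Otherwise the zero loss, with a suitable tie-breaking rule, would reproduce any estimator.

\begin{theorem}[Robustness--efficiency trade-off]\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $K,M\ge2$ and $A\ge(601\ln M)^2$,
\[
c\Bigl(1+\frac{\ln H}{\ln A}\Bigr)\le V_{A,K,M}\le C\Bigl(1+\frac{\ln H}{\ln A}\Bigr).
\]
\end{theorem}

The upper bound follows from the next inequality. In it, $p$ plays the role of the true distribution and $r$ that of the empirical one.

\begin{theorem}[Robust Pinsker inequality]\label{thm:upper}
Let $\gamma\in(0,1]$ and $A_\gamma\coloneqq600H^\gamma\ln M$. Every model admits a loss $\ell$ with the following property. If $q\ne q'$ are in $\cQ$, and $p,r\in\Delta^K$ satisfy
\[
\no{p-q}\le\no{q-q'}/A_\gamma\qquad\text{and}\qquad\E_{Y\sim r}[\ell(q',Y)]\le\E_{Y\sim r}[\ell(q,Y)],
\]
then
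\[
\KL(r\Vert p)>\frac{\gamma}{640}\cdot\no{q-q'}^2 .
\]
This loss is $(1+A_\gamma,\,640/\gamma)$-accurate.
\end{theorem}

The lower bound is a dichotomy that holds at finite sample sizes. We say that a sample \emph{misses} $q$ if some empirical risk minimizer differs from $q$.

\begin{theorem}[No loss is both robust and efficient]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. If $\max\{2,\ln H\}\le A\le H^{c_0}$, there are $\eta\in[A^{-C_0},1)$ and a model whose distinct elements are at $\no{\cdot}$-distance at least $\eta$, such that every loss satisfies at least one of the following.
\begin{enumerate}
\item There are $q\in\cQ$ and $p\in\Delta^K$ with $\no{p-q}\le\eta/(2A)$ such that, for every $n\ge\eta^{-2}$, a sample of size $n$ from $p$ misses $q$ with probability at least $1/13$.
\item There is $q\in\cQ$ such that, for every $n\ge\eta^{-2}$, a sample of size $n$ from $q$ itself misses $q$ with probability at least
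\[
\frac1{169}\exp\Bigl(-C_0\,n\eta^2\,\frac{\ln A}{\ln H}\Bigr).
\]
\end{enumerate}
\end{theorem}

The next three remarks are proved in Appendix~\ref{app}.

\begin{remark}\label{r:proper}
The loss in Theorem~\ref{thm:upper} can be taken to be the restriction to $\cQ$ of a strictly proper loss on $\Delta^K$.
\end{remark}

\begin{remark}\label{r:general}
The accuracy statement in Theorem~\ref{thm:upper} holds for $M$ distributions on any measurable space, with $H=M$.
\end{remark}

\begin{remark}\label{r:tuning}
Tuning the loss to $n$ and $\delta$ does not evade Theorem~\ref{thm:lower}. Fix $n\ge\eta^{-2}$ and $\delta<1/169$. Suppose that, on its model, some loss guarantees $\no{\hat q-p}\le A\,\opt(p)+\eta/5$ with probability $1-\delta$ for all $p$. Then
\[
n\ge\frac{\ln H}{C_0\ln A}\cdot\frac{\ln(1/(169\delta))}{\eta^2}.
\]
\end{remark}

For example, let $K\ge M$, $\delta=1/M$ and $A=(\ln M)^3$, with $M$ large. On this model the threshold sample size for loss minimization has order $\eta^{-2}(\ln M)^2/\ln\ln M$. Minimum distance estimation needs only $O(\eta^{-2}\ln M)$ samples.

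\section{Geometric Intuition Behind the Proof}

Write $\cQ=\{q_x\}_{x\in\cX}$. Attach to each arc $(x,y)$ a distribution $r_{xy}$ under which $q_x$ ought to beat $q_y$. The only obstruction to a loss meeting all these demands is a weighting of the arcs under which the mass of each outcome circulates without sources or sinks. For such a weighting, the differences of expected losses sum to zero.

The log loss rules out such circulations when each $r_{xy}$ is close to $q_x$ in $\KL$. It does not tolerate $\no{\cdot}$-perturbations, because the ratios $q_y(k)/q_x(k)$ may be very large. We therefore replace $x\mapsto q_x(k)$ by the density of a random walk with a weak drift, of strength about $\gamma$, toward larger values of $q_x(k)$. This substitute behaves like a small power of $q_x(k)$, as in a Tsallis loss. It retains a fraction of order $\gamma$ of the Pinsker gain, and it varies by a factor $O(H^\gamma)$. Diffusion also makes it regular simultaneously for all $k$.

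For the lower bound we build a circulation that uses both kinds of perturbation. Contamination can concentrate a tiny mass on one of $H^{\Omega(1)}$ outcomes. Sampling noise can then amplify this mass, as in a Wright--Fisher diffusion, at a total $\chi^2$ cost of order $\ln A$ per unit of mass. This creates about $\ln H$ bits of information. Forgetting those bits slowly requires no perturbation, and we use it to keep the elements of the model far apart. The ratio of information created to cost paid is $\ln H/\ln A$.

\section{Toward the Proof: Useful Results}

Let $d_{xy}\coloneqq\no{q_x-q_y}\in(0,2]$ for $x\neq y$, and let $\ell_x\coloneqq\ell(q_x,\cdot)\in\R^K$. Sums without indices run over ordered pairs $x\ne y$.

\begin{definition}
A \emph{balanced flow} consists of weights $w_{xy}\ge0$, not all zero, and distributions $r_{xy}\in\Delta^K$, such that $\sum_yw_{xy}r_{xy}=\sum_yw_{yx}r_{yx}$ for every $x$. Equivalently,
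\begin{equation}\label{eq:bal}
\sum w_{xy}\langle r_{xy},g_y-g_x\rangle=0\qquad\text{for every }g\colon\cX\to\R^K .
\end{equation}
\end{definition}

Taking $g_x$ constant across outcomes shows that $w$ is a circulation:
\begin{equation}\label{eq:circ}
\sum w_{xy}\bigl(f(y)-f(x)\bigr)=0\qquad\text{for every }f\colon\cX\to\R .
\end{equation}

\begin{lemma}[Reformulation via balanced flows]\label{lem:dual}
Let $\mathcal C_{xy}\subset\Delta^K$ be nonempty, compact and convex. If no balanced flow has $r_{xy}\in\mathcal C_{xy}$ for all $x\neq y$, then some loss satisfies $\langle r,\ell_y-\ell_x\rangle>0$ for all $x\ne y$ and $r\in\mathcal C_{xy}$.
\end{lemma}

\begin{proof}
Consider the linear functionals $g\mapsto\langle r,g_y-g_x\rangle$ with $x\ne y$ and $r\in\mathcal C_{xy}$. Their convex hull is compact. If it contained $0$, grouping terms by arc would give a balanced flow, since each $\mathcal C_{xy}$ is convex. Hence it can be strictly separated from $0$.
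\end{proof}

\subsection{Test functions}

In this subsection $w\ge0$ satisfies \eqref{eq:circ} and is normalized by $\sum w_{xy}d_{xy}^2=1$. Put $\mu(x)\coloneqq\frac12\sum_y(w_{xy}+w_{yx})d_{xy}^2$, and discard the vertices with $\mu(x)=0$. Then $\mu$ is a probability measure. Writing $\mu[f]$ for the mean of $f$, we have
\begin{equation}\label{eq:mu}
\sum w_{xy}d_{xy}^2\bigl(f(x)+f(y)\bigr)=2\mu[f].
\end{equation}
Define
\[
\cL f(x)\coloneqq\frac1{\mu(x)}\sum_yw_{xy}\bigl(f(y)-f(x)\bigr),\qquad
\cN(f)\coloneqq\sum w_{xy}d_{xy}|f(y)-f(x)| .
\]
By \eqref{eq:circ}, the adjoint $\cL^*$ in $L^2(\mu)$ is the operator of the same form with all arcs reversed. Both semigroups preserve positivity, constants and $\mu$-means.

\begin{lemma}[Entropy controls variation]\label{lem:heat}
If $f\ge0$ and $\mu[f]=1$, then $\int_0^\infty\cN(e^{t\cL}f)^2\,\mathrm dt\le4\mu[f\ln f]$. The same holds for $\cL^*$.
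\end{lemma}

\begin{proof}
By mixing $f$ with the constant $1$ and passing to the limit, we may assume $f>0$. Let $f_t=e^{t\cL}f$. We use \eqref{eq:circ} and the inequalities $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2\ge\frac{(a-b)^2}{2(a+b)}$ to get
\[
-\frac{\mathrm d}{\mathrm dt}\mu[f_t\ln f_t]
=\sum w_{xy}\Bigl(f_t(y)\ln\frac{f_t(y)}{f_t(x)}-f_t(y)+f_t(x)\Bigr)
\ge\frac12\sum w_{xy}\frac{(f_t(y)-f_t(x))^2}{f_t(x)+f_t(y)} .
\]
By Cauchy--Schwarz and \eqref{eq:mu}, the last expression is at least $\cN(f_t)^2/4$. Integrate, and use $\mu[f_t\ln f_t]\ge0$. Reversing the arcs changes neither $\mu$ nor $\cN$.
\end{proof}

\begin{proposition}\label{prop:test}
Let $\gamma\in(0,1]$ and $\beta\coloneqq\gamma/64$. There are functions $u^k\colon\cX\to(0,\infty)$, for $k\in[K]$, and numbers $a^k_{xy}$ with $|a^k_{xy}|\le\beta d_{xy}$, such that $\rho^k_{xy}\coloneqq u^k(y)/u^k(x)$ satisfies
\begin{align}
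\sum w_{xy}\sum_k(1+a^k_{xy})\,q_x(k)\,(\rho^k_{xy}-1)&\le-\tfrac38\beta,\label{eq:gain}\\
\sum w_{xy}d_{xy}\max_k|\rho^k_{xy}-1|&\le32\beta(2H)^\gamma\ln M.\label{eq:reg}
\end{align}
\end{proposition}

\begin{proof}
Set $\Lambda=\ln(2H)$, $T=32\Lambda$, $\alpha=1/(8\beta)\ge8$ and $\Omega=e^{4\Lambda/\alpha}=(2H)^{\gamma/2}$. Let $\vartheta\colon\R\to[0,1]$ be Lipschitz, equal to $1$ on $[1/\Omega,\Omega]$, and zero outside $(1/(2\Omega),2\Omega)$. For each $k$, let $u=u^k_t$ start at $u_0=1$ and solve the ordinary differential equation
\begin{equation}\label{eq:ode}
\mu[f\,\partial_tu]=\sum w_{xy}(1+a_{xy})\,u(y)\bigl(f(x)-f(y)\bigr)\qquad\text{for every }f\colon\cX\to\R,
\end{equation}
where
\[
a_{xy}=a^k_{xy}(t)\coloneqq\beta d_{xy}\operatorname{sign}\bigl(q_x(k)-q_y(k)\bigr)\,\vartheta(u(x))\,\vartheta(u(y)).
\]
The vector field is locally Lipschitz. If $u(x)$ equals $1/(2\Omega)$ or $2\Omega$, then $a$ vanishes on all arcs at $x$, so $\partial_tu(x)=\cL u(x)$. The field thus points weakly inward on each face of the box $[1/(2\Omega),2\Omega]^{\cX}$, and the solution stays in this box for all time.

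\step{Tsallis moments.}
Let $\nu\in\{\alpha,-\alpha\}$ and take $f=\nu u^{\nu-1}$ in \eqref{eq:ode}. Convexity of $b\mapsto b^\nu$ gives $\nu b\,u(x)^{\nu-1}\le b^\nu+(\nu-1)u(x)^\nu$. Apply this with $b=(1+a_{xy})u(y)$ and use \eqref{eq:circ}:
\[
\frac{\mathrm d}{\mathrm dt}\mu[u^\nu]\le\sum w_{xy}u(y)^\nu\bigl((1+a_{xy})^\nu-1-\nu a_{xy}\bigr).
\]
Here $|a_{xy}|\le1/32$ and $|\nu a_{xy}|\le1/4$. By Taylor's formula the bracket is at most $\frac9{16}e^{1/3}\alpha^2a_{xy}^2\le d_{xy}^2/64$. Then \eqref{eq:mu} yields $\mu[u^\nu]\le e^{t/32}\le e^\Lambda$ for $t\le T$.

Nonnegative functions $f_1,\dots,f_K$ on $\cX$ satisfy $\mu[\max_kf_k]\le H\max_k\mu[f_k]$, because the pointwise maximum uses at most $H$ of them. Hence $U_t(x)\coloneqq\max_k|\ln u^k_t(x)|$ satisfies $\mu[e^{\alpha U_t}]\le2He^\Lambda=e^{2\Lambda}$. By the inequalities of Jensen and Markov,
\begin{equation}\label{eq:U}
\mu[U_t]\le\frac{2\Lambda}\alpha=\frac{\beta T}2,\qquad\mu\{U_t>\ln\Omega\}\le e^{-2\Lambda}\le\frac1{16}\qquad(t\le T).
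\end{equation}

\step{Choice of time.}
Let $\Psi(t)=\sum_x\mu(x)\sum_kq_x(k)\ln u^k_t(x)$. Then $\Psi(0)=0$ and $\Psi(T)\le\beta T/2$, so $\Psi'(t)\le\beta/2$ for some $t\le T$. We take $u^k$ and $a^k$ at this time. Equation \eqref{eq:ode} with $f(x)=q_x(k)/u^k(x)$, summed over $k$, gives
\[
\Psi'(t)=\sum w_{xy}\sum_k(1+a^k_{xy})q_x(k)(\rho^k_{xy}-1)+\sum w_{xy}\sum_ka^k_{xy}\bigl(q_x(k)-q_y(k)\bigr).
\]
The last inner sum is nonnegative, and it equals $\beta d_{xy}^2$ when $U_t(x),U_t(y)\le\ln\Omega$. By \eqref{eq:mu} and \eqref{eq:U}, the other arcs contribute at most $1/8$ to $\sum w_{xy}d_{xy}^2$. The second term is therefore at least $7\beta/8$, which proves \eqref{eq:gain}.

\step{Regularity.}
Write \eqref{eq:ode} as $\partial_tu^k=\cL u^k+\psi^k_t$. Then $|\mu[f\psi^k_s]|\le2\Omega\beta\,\cN(f)$ for all $f,k,s$. Let $f_z=\mathbf 1_{\{z\}}/\mu(z)$. Duhamel's formula and the semigroup property give
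\[
u^k_t=1+\int_0^te^{s\cL}\psi^k_{t-s}\,\mathrm ds
=1+\int_0^t\sum_z\mu(z)\,\mu\bigl[\psi^k_{t-s}\,e^{s\cL^*/2}f_z\bigr]\;e^{s\cL/2}f_z\,\mathrm ds .
\]
Consequently
\[
|u^k_t(y)-u^k_t(x)|\le2\Omega\beta\sum_z\mu(z)\int_0^\infty\cN(e^{s\cL^*/2}f_z)\,\bigl|e^{s\cL/2}f_z(y)-e^{s\cL/2}f_z(x)\bigr|\,\mathrm ds .
\]
The right side does not depend on $k$. Multiply by $w_{xy}d_{xy}$, sum over arcs, and apply Cauchy--Schwarz and Lemma~\ref{lem:heat}:
\[
\sum w_{xy}d_{xy}\max_k|u^k_t(y)-u^k_t(x)|\le16\Omega\beta\sum_z\mu(z)\ln\frac1{\mu(z)}\le16\Omega\beta\ln M .
\]
Since $u^k_t\ge1/(2\Omega)$, inequality \eqref{eq:reg} follows.
\end{proof}

\subsection{A separated model with a cheap balanced flow}

\begin{proposition}\label{prop:hard}
There is an absolute constant $C_1\ge1$ with the following property. Let $A\ge2$, let $N\ge1$ be an integer, and let $B\ge2^{23}N^3A$ be an odd integer with $L\coloneqq\ln B\le N$. Put $\eta=2^{-11}B^{-3}$. Then there are at most $e^{C_1N}$ distributions $q_x$, on at most $e^{C_1N}$ outcomes and at mutual distances at least $\eta$, and a balanced flow on them, such that each arc with $w_{xy}>0$ has one of two types:
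\begin{itemize}
\item[(a)] $\no{r_{xy}-q_x}\le\eta/(4A)$;
\item[(b)] $r'\coloneqq2r_{xy}-q_x$ is a probability vector and $\chi^2(r'\Vert q_x)\le C_1\eta^2L/N$.
\end{itemize}
\end{proposition}

\begin{proof}
Set $h=6N+2$, $s=B^2$, $R=2B^3$ and $\kappa=1-\cos(2\pi/R)\le20/R^2$. Thus $\eta=2^{-10}/R$. Let $J$ be the least multiple of $s$ with $J\ge R\sqrt{N/L}$. Then
\begin{equation}\label{eq:J}
R^2N/L\le J^2\le4R^2N/L,\qquad J\ge R\ge2hs,\qquad J/s\le B^2 .
\end{equation}
Let $\un$ be the uniform law on $\{\pm1\}^h$. Strings are multiplied coordinatewise.

\step{Step 1: a weighted tree.}
The vertices are the pairs $v=(j,z)$ with depth $0\le j\le J$ and $z\in\{\pm1\}^h$. We identify $(j,z)$ and $(j,z')$ when $z_i=z_i'$ for all $i$ with $(i-1)s<j$. An edge of level $j$ joins $(j-1,z)$ to $(j,z)$. The tree thus branches in two at depths $0,s,\dots,(h-1)s$.

Put $\bar\jmath=s\lceil j/s\rceil$ and $c_j=1/\bar\jmath+L/J$. Each of the $n_j$ edges of level $j$ gets conductance $c_j/n_j$. By \eqref{eq:J}, $Z\coloneqq2\sum_jc_j\le8L$. The stationary probability $\pi(v)$ of the random walk is the total conductance at $v$, divided by $Z$. A vertex with law $\pi$ can be written $(j,z)$, with $z$ uniform and independent of $j$.

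Let $U_v$ be the product law on $\{\pm1\}^h$ whose $i$th bit has mean $z_i\,[j/s-i+1]_0^1$, where $[\cdot]_0^1$ denotes clipping to $[0,1]$. For $j\ge hs$ it is the point mass $e_z$. Define
\[
m_j=\Bigl(\frac j{2J}\Bigr)^2,\quad\Pi_v=m_j(U_v-\un),\quad\lambda_t=\Bigl(\frac tN\Bigr)^2,\quad G_{t,v}=\un+\lambda_t\Pi_v\qquad(0\le t\le N).
\]
Each $G_{t,v}$ is a probability vector with $G_{t,v}\ge\frac34\un$.

Let $S_v$ be the sum of $\pi(v')\Pi_{v'}$ over $v$ and its descendants. By symmetry $S_v=0$ at the root. For $v$ of depth $j\ge1$ and $t\in[N]$, set
\[
\Phi_{t,v}=\kappa(\lambda_t-\lambda_{t-1})\frac{Zn_j}{c_j}\,S_v .
\]
The subtree at $v$ has $\pi$-mass at most $1/n_j$, and all $m_{j'}\le1/4$. Hence $\Phi_{t,v}=\varphi\,(\bar U-\un)$ for a probability vector $\bar U$, equal to $e_z$ if $j\ge hs$, and a number $\varphi$ with
\begin{equation}\label{eq:phi}
0\le\varphi\le\frac{20}{R^2}\cdot\frac{2t}{N^2}\cdot2L\bar\jmath\le\frac{320\,t\bar\jmath}{NJ^2}\le\frac12 .
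\end{equation}

Finally, let $W$ be a random string whose law is the average of $G_{N,(j,\mathbf 1)}$ over the $\pi$-distribution of the depth $j$. Each depth $j\ge J/2$ has probability at least $L/(JZ)$, and there $m_j\ge1/16$ and $j\ge hs$. Therefore
\begin{equation}\label{eq:W}
\E[W_i]\ge\frac L{32Z}\ge\frac1{256}\qquad(i\in[h]).
\end{equation}

\step{Step 2: a labelled lift of the tree.}
Call a vertex a \emph{junction} if its depth is a multiple of $s$. The junctions cut the tree into \emph{segments} of length $s$, and the conductance is constant along each segment. At most three segments meet at a junction. We can therefore color the segments with vectors $\omega\in\{(1,1,1),(1,1,-1),(1,-1,1)\}$ so that segments which meet have different colors.

We build a graph $\mathcal B$ whose vertices carry labels in $(\mathbb Z/R\mathbb Z)^3$. Above a junction $v$ of depth $j$, place a vertex $(v,\theta)$ for each label $\theta$ whose three coordinates are congruent to $j$ modulo $2s$. Consider a segment of color $\omega$ running down from $v$ to $v'$. For each $(v,\theta)$ and each sign, insert a copy of the segment, with the same conductances, from $(v,\theta)$ to $(v',\theta\pm s\omega)$. Its $i$th vertex has label $\theta\pm i\omega$.

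Write $v(b)$ and $\theta(b)$ for the projection and the label of $b\in\mathcal B$. Let $P$ be the random walk on $\mathcal B$, and let $\tilde\pi(b)$ be the probability proportional to the total conductance at $b$. We have three properties.
\begin{itemize}
\item[(i)] $P$ is reversible for $\tilde\pi$ and projects to the walk on the tree, and $\tilde\pi$ projects to $\pi$.
\item[(ii)] From every vertex, each coordinate of the label moves by $+1$ or $-1$ with equal probability.
\item[(iii)] If $b\ne b'$ and $\theta(b)=\theta(b')$, then $v(b)$ and $v(b')$ are at tree distance greater than $s$.
\end{itemize}
For (i) and (ii), note that all tree edges have the same number of copies. Also, at a vertex above a junction, each incident segment has exactly two copies, and their labels move in opposite directions.

For (iii), since $s$ is odd, $b$ has a unique nearest vertex $(v,\theta_0)$ above a junction, and $\theta(b)=\theta_0+i\omega$ with $|i|<s/2$. Reducing modulo $s$ shows that $\theta(b)$ determines $i$ and $\theta_0$, and also $\omega$ if $i\neq0$. Thus $\theta(b)$ and $v$ determine $b$. The junctions associated with $b$ and $b'$ are therefore distinct. Their depths are congruent modulo $2s$, so they are at distance at least $2s$, and (iii) follows.

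Let $\nu_b$ be the product law on $\{\pm1\}^6$ with means $\frac12+\frac12\cos(2\pi\theta_l(b)/R)$ and $\frac12+\frac12\sin(2\pi\theta_l(b)/R)$, for $l=1,2,3$. Define $(F_b)_{b\in\mathcal B}$ by
\begin{equation}\label{eq:F}
(1+\kappa)F_b=\kappa\nu_b+\sum_{b'}P(b,b')F_{b'} .
\end{equation}
The Neumann series shows that each $F_b$ is a probability law. By (ii), the sines and cosines above are eigenfunctions of $P$ with eigenvalue $1-\kappa$. The six means of $F_b$ are therefore
\begin{equation}\label{eq:means}
\tfrac12+\tfrac14\cos(2\pi\theta_l(b)/R),\qquad\tfrac12+\tfrac14\sin(2\pi\theta_l(b)/R)\qquad(l=1,2,3).
\end{equation}

\step{Step 3: the model.}
Let $I_t=\{6t-4,\dots,6t+1\}$ for $t\in[N]$. A \emph{state} is $x=(\iota,t,b,\sigma)$, where $\iota\in\{0,1\}$, $t\in[N]$, $b\in\mathcal B$, and $\sigma$ is a sign string indexed by $\{6t-4,\dots,h\}$.

For a law $F$ on $\{\pm1\}^6$, let $T_{t,\sigma}[F]$ be the law of the following string, all choices being independent. Extend $\sigma$ to $[h]$ by uniform bits, multiply the bits in $I_t$ by a sample from $F$, and multiply the whole string by $W$. The map $F\mapsto T_{t,\sigma}[F]$ is affine.

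The outcome set is $\{0,1\}\times\{\pm1\}^h$. The distribution $q_x$ gives mass $1/2$ to each of its two blocks. Its conditional law is $T_{t,\sigma}[F_b]$ on block $\iota$, called the \emph{tape}, and $G_{t,v(b)}$ on block $1-\iota$, called the \emph{reservoir}. Since $L\le N$, the numbers of states and of outcomes are $e^{O(N)}$.

\step{Step 4: separation.}
It suffices to show that, for $x\neq x'$, the conditional mean of some bit in some block differs by at least $1/(512R)$.

On the tape, bit $i$ has mean $0$ if $i<6t-4$. Otherwise its mean is $\sigma_i\E[W_i]$, multiplied by one of the numbers \eqref{eq:means} when $i\in I_t$. On the reservoir, with $v(b)=(j,z)$, bit $i$ has mean $\lambda_tm_jz_i[j/s-i+1]_0^1$. We use \eqref{eq:W} and go through the cases in order.
\begin{itemize}
\item Suppose $\iota\ne\iota'$. The absolute mean of bit $h$ minus that of bit $1$ is at least $1/256$ on a tape and at most $0$ on a reservoir. So one of these means differs by at least $1/512$.
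\item Suppose $\iota=\iota'$ and $(t,\sigma)\ne(t',\sigma')$. Some tape bit has absolute mean at least $1/1024$ in one state, and mean zero or of opposite sign in the other.
\item Suppose only $b$ differs, and $\theta(b)\ne\theta(b')$. One of the sines or cosines in \eqref{eq:means} differs by at least $2/R$. So a tape mean differs by at least $1/(512R)$.
\item Suppose only $b$ differs, and $\theta(b)=\theta(b')$. If the depths differ by at least $s/2$, the absolute means of reservoir bit $1$ differ by at least $\lambda_ts^2/(32J^2)$. Otherwise, by (iii), both vertices lie more than $s/4$ below their last common ancestor, whose depth is $(i-1)s$ for some $i\le h$. Reservoir bit $i$ then has means of opposite signs, each of absolute value at least $\lambda_ts^2/(256J^2)$. In both cases the difference is at least $s^2/(128N^2J^2)\ge B/(1024N^3R)\ge1/R$.
\end{itemize}

\step{Step 5: the flow.}
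Give the state $x$ mass $\varrho(x)=\tilde\pi(b)2^{-|\sigma|}$, where $|\sigma|$ is the length of $\sigma$. There are two kinds of arcs.

A \emph{move} changes only $b$, to $b'$, and has weight $\varrho(x)P(b,b')$. On the tape, $r_{xy}$ agrees with $q_x$. Let $v^-$ be the parent and $v^+$ the child among $v(b),v(b')$. On the reservoir, $r_{xy}$ has conditional law $G_{t,v^-}+\Phi_{t,v^+}$ if the move goes down the tree, and $G_{t,v^-}$ if it goes up. These are probability vectors by \eqref{eq:phi}.

A \emph{refresh} has $r_{xy}=q_x$ and weight $\kappa\varrho(x)\Gamma(x,y)$, where $\Gamma$ is the following Markov kernel.
\begin{itemize}
\item If $t<N$, increase $t$ by one and delete the bits of $\sigma$ in the old $I_t$.
\item If $t=N$, draw $z$ uniformly among the strings with $v(b)=(j,z)$, and set $\sigma=(z_2,\dots,z_h)$. Flip $\iota$, set $t=1$, and draw a new $b$ from $\tilde\pi$.
\item In both cases, finish by multiplying the bits of $\sigma$ in $I_t$ by a sample from $\nu_b$, for the new $t$ and $b$.
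\end{itemize}
The kernel $\Gamma$ preserves $\varrho$. Before the last multiplication $\sigma$ is uniform, so given the new state the multiplier still has law $\nu_b$.

Fix $y=(\iota,t,b,\sigma)$ and $v=v(b)$. We claim that the weighted average of $q_x$ over the refreshes entering $y$ has conditional laws $T_{t,\sigma}[\nu_b]$ on block $\iota$ and $G_{t-1,v}$ on block $1-\iota$. For $t>1$, this holds because the deleted bits are uniform and independent of everything else. For $t=1$, the old tape averages to $\un=G_{0,v}$ for the same reason. Given $z$, the old reservoir averages to the law of $zW$, and averaging over $z$ given $y$ yields $T_{1,\sigma}[\nu_b]$.

We now check balance at $y$, dividing all flows by $\varrho(y)/2$. On the tape, the outflow is $(1+\kappa)T_{t,\sigma}[F_b]$. By reversibility, the inflow is $\kappa T_{t,\sigma}[\nu_b]+\sum_{b'}P(b,b')T_{t,\sigma}[F_{b'}]$. These agree by \eqref{eq:F}. On the reservoir, the net outflow through refreshes is $\kappa(\lambda_t-\lambda_{t-1})\Pi_v$. By (i), the net outflow through moves is
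\[
\frac{\kappa(\lambda_t-\lambda_{t-1})}{\pi(v)}\Bigl(\sum_{v'\text{ child of }v}S_{v'}-S_v\Bigr)=-\kappa(\lambda_t-\lambda_{t-1})\Pi_v .
\]
Hence the flow is balanced.

\step{Step 6: the cost of each arc.}
Refreshes have type (a). Consider a move along an edge of level $j\le hs$. If it goes down, then $\no{r_{xy}-q_x}\le320hs/R^2$ by \eqref{eq:phi}. If it goes up, then $\no{U_{v^+}-U_{v^-}}=1/s$ gives
\[
\no{r_{xy}-q_x}\le(m_j-m_{j-1})+\frac{m_j}{2s}\le\frac{h^2s}{R^2}.
\]
Both bounds are at most $1280N^2/(BR)\le\eta/(4A)$, so the move has type (a).

Now let $j>hs$. The reservoirs of $q_x$ and $r_{xy}$ are $\un+\tau(e_z-\un)$ and $\un+(\tau+\tau')(e_z-\un)$. Here $\tau$ is $\lambda_tm_{j-1}$ or $\lambda_tm_j$, and $\tau'$ is $\varphi$ or $\lambda_t(m_{j-1}-m_j)$. Thus
\[
\frac{t^2j^2}{16N^2J^2}\le\tau\le\frac14,\qquad|\tau'|\le\frac{640\,tj}{NJ^2}.
\]
It follows that $|\tau'|/\tau\le10240N/(hs)\le1/2$, so $r'$ is a probability vector. Moreover,
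\[
\chi^2(r'\Vert q_x)\le\frac{(2\tau')^2}{\tau(1-\tau)}=O(J^{-2})=O(\eta^2L/N).
\]
The move has type (b).
\end{proof}

\section{The Proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\beta=\gamma/64$ and
\[
\mathcal C_{xy}=\Bigl\{r\in\Delta^K:\ \KL(r\Vert p)\le\tfrac\beta{10}d_{xy}^2\ \text{ for some }p\in\Delta^K\text{ with }\no{p-q_x}\le d_{xy}/A_\gamma\Bigr\}.
\]
These sets are nonempty, convex and compact, since $\KL$ is jointly convex and lower semicontinuous. By Lemma~\ref{lem:dual}, the first assertion follows once we rule out a balanced flow with $r_{xy}\in\mathcal C_{xy}$.

Suppose there is one, with associated distributions $p_{xy}$. Normalize $w$ and apply Proposition~\ref{prop:test}. By \eqref{eq:reg}, replacing $q_x$ by $p_{xy}$ changes the left side of \eqref{eq:gain} by at most $33\beta(2H)^\gamma\ln M/A_\gamma\le\beta/8$. Hence
\begin{equation}\label{eq:gainp}
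\sum w_{xy}\sum_k(1+a^k_{xy})\,p_{xy}(k)\,(\rho^k_{xy}-1)\le-\beta/4 .
\end{equation}
Every positive vector $\xi$ satisfies $\langle r,\ln\xi\rangle\le\KL(r\Vert p)+\langle p,\xi-1\rangle$. On each arc, apply this to $\xi=(1+a)\rho$ and to $\xi=1/(1+a)$, and add the results:
\[
\langle r,\ln\rho\rangle\le2\KL(r\Vert p)+\langle p,(1+a)(\rho-1)\rangle+\Bigl\langle p,\frac{a^2}{1+a}\Bigr\rangle .
\]
Sum with the weights $w_{xy}$. The left side vanishes, by \eqref{eq:bal} with $g_x(k)=\ln u^k(x)$. Using \eqref{eq:gainp} and $\beta\le1/64$, we obtain
\[
0\le\frac\beta5-\frac\beta4+2\beta^2<0,
\]
a contradiction.

For accuracy, we use Csisz\'ar's bound \cite{Csi}: the empirical distribution of $n$ independent draws from $p$ lies in a closed convex set $\mathcal E\subset\Delta^K$ with probability at most $\exp(-n\inf_{r\in\mathcal E}\KL(r\Vert p))$. Let $q\in\cQ$ attain $\opt(p)$, and let $q'\in\cQ$ satisfy
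\begin{equation}\label{eq:far}
\no{q-q'}\ge\max\Bigl\{A_\gamma\no{p-q},\ \sqrt{640\ln(M/\delta)/(\gamma n)}\Bigr\}.
\end{equation}
Apply the bound to the set of $r$ under which $q'$ has expected loss at most that of $q$. By the first assertion, the empirical distribution lies in this set with probability at most $\delta/M$. A union bound shows that, with probability at least $1-\delta$, no $q'$ satisfying \eqref{eq:far} is a minimizer. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=\lfloor(\ln H)/C_1\rfloor$, and let $B$ be the least odd integer with $B\ge2^{23}N^3A$. Since $N\le A$ and $A\ge2$, we have $L=\ln B=O(\ln A)$. If $c_0$ is small enough, the hypothesis $2\le A\le H^{c_0}$ gives $N\ge(\ln H)/(2C_1)\ge1$ and $L\le N$. Take the model and the flow of Proposition~\ref{prop:hard}, giving probability zero to unused outcomes of $[K]$. Then $\eta\ge A^{-O(1)}$.

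Fix a loss. By \eqref{eq:bal}, some arc of positive weight satisfies $\langle r,D\rangle\le0$, where $r=r_{xy}$ and $D=\ell_y-\ell_x$. Put $q=q_x$. A sample misses $q$ on the event
\[
\mathcal E_n=\Bigl\{\sum_{i=1}^nD(Y_i)\le0\Bigr\}.
\]
Let $k^*$ minimize $D$, and set $b=-D(k^*)\ge0$ and $\varepsilon=\eta/(8A)$. Note that $\eta^{-2}\ge2/\varepsilon$. We claim that, for $n\ge\eta^{-2}$ and $p\in\Delta^K$,
\begin{equation}\label{eq:feige}
\langle p,D\rangle\le-\varepsilon b/2\quad\Longrightarrow\quad p^{\otimes n}(\mathcal E_n)\ge1/13 .
\end{equation}
If $b=0$, then $D=0$ holds $p$-almost surely. If $b>0$, we use Feige's inequality \cite{Fei}: for independent nonnegative variables with means at most $1$, their sum $X$ satisfies $\mathbb P(X<\E[X]+1)\ge1/13$. The variables $1+D(Y_i)/b$ are nonnegative with mean at most $1-\varepsilon/2\le1-1/n$, so \eqref{eq:feige} follows.

\step{Case 1: the arc has type (a).}
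The distribution $p=(1-\varepsilon)r+\varepsilon e_{k^*}$ is within $\eta/(2A)$ of $q$, and $\langle p,D\rangle\le-\varepsilon b$. The first alternative holds.

\step{Case 2: $\langle q,D\rangle\le\varepsilon b/2$.}
The distribution $p=(1-\varepsilon)q+\varepsilon e_{k^*}$ is within $\eta/(2A)$ of $q$, and $\langle p,D\rangle\le-\varepsilon b/2$. The first alternative holds again.

\step{Case 3: the arc has type (b) and $\langle q,D\rangle>\varepsilon b/2$.}
Then $r'=2r-q$ satisfies $\langle r',D\rangle\le-\varepsilon b/2$. By \eqref{eq:feige} and Cauchy--Schwarz,
\[
\frac1{169}\le(r')^{\otimes n}(\mathcal E_n)^2\le q^{\otimes n}(\mathcal E_n)\bigl(1+\chi^2(r'\Vert q)\bigr)^n\le q^{\otimes n}(\mathcal E_n)\,e^{C_1n\eta^2L/N}.
\]
Since $L/N=O(\ln A/\ln H)$, the second alternative holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, apply Theorem~\ref{thm:upper} with $\gamma=\min\{1,\ln A/(2\ln H)\}$. Then $1+A_\gamma\le1+600\sqrt A\ln M\le A$.

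For the lower bound, suppose that every model admits an $(A,V)$-accurate loss. First take the model $\{(\frac34,\frac14),(\frac14,\frac34)\}$. On the sample $(1,\dots,1)$ one of its elements is a minimizer. Under the other element, this gives error $1$ with probability at least $4^{-n}$. Taking $\delta=4^{-n}/2$ and $n\to\infty$ yields $V\ge1/\ln4$. This suffices if $A>H^{c_0}$.

If $A\le H^{c_0}$, take the model of Theorem~\ref{thm:lower}. In the first alternative, a miss gives $\no{\hat q-p}\ge3\eta/4$ while $A\,\opt(p)\le\eta/2$. This contradicts accuracy for large $n$, so the second alternative holds. Take $\delta=\frac1{170}\exp(-C_0n\eta^2\ln A/\ln H)$. Accuracy then forces $V\ln(M/\delta)\ge n\eta^2$. Letting $n\to\infty$ gives $V\ge\ln H/(C_0\ln A)$.
\end{proof}

\section{Conclusion}

For $A\ge(601\ln M)^2$, robustness with factor $A$ costs loss minimization a factor of order $1+\ln\min\{K,M\}/\ln A$ in efficiency, in the worst case over finite models and uniformly in the confidence level. A strictly proper loss adapted to the model attains this bound, and no loss does better. The tension that motivates the Tsallis losses is thus a property of minimizing a sample average over the model, and minimum distance estimation does not share it.

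Two cases are not settled here. When $K\ge M$ and $A$ is a large constant times $\ln M$, our bounds on $V$ differ by a factor $\ln\ln M$. Also, the lower bound concerns the coefficient of $\ln(1/\delta)$. It matches the upper bound on the sample size when $\delta$ is polynomially small in $M$, but it does not determine the sample size at constant confidence.

\appendix
\section{Proof of the Remarks}\label{app}

\begin{proof}[Proof of Remark~\ref{r:proper}]
For $p\in\Delta^K$, choose a minimizer $\bar q(p)\in\cQ$ of $\E_{Y\sim p}[\ell(\cdot,Y)]$. Theorem~\ref{thm:upper} with $r=p=q$ shows that $\bar q(q)=q$ on $\cQ$. Thus $(p,k)\mapsto\ell(\bar q(p),k)$ extends $\ell$, and it is proper by construction. Adding a positive multiple of the quadratic loss makes it strictly proper. If the multiple is small, the strict inequalities on the compact sets $\mathcal C_{xy}$ are preserved.
\end{proof}

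\begin{proof}[Proof of Remark~\ref{r:general}]
Take densities with respect to the sum of the distributions in the model, and consider the finite partition generated by the sets $\{q>q'\}$. Replacing an outcome by its cell preserves all distances within the model and does not increase any distance to $p$. Apply Theorem~\ref{thm:upper}, with $K\ge M$, to the induced model, and let $q$ be a closest element of the original model to $p$. The argument at \eqref{eq:far} bounds $\no{\hat q-q}$, and the triangle inequality on the original space gives the claim.
\end{proof}

\begin{proof}[Proof of Remark~\ref{r:tuning}]
In either alternative of Theorem~\ref{thm:lower}, a miss violates the guarantee, since $3\eta/4>\eta/2+\eta/5$. The first alternative is excluded because $\delta<1/13$. The second gives $169\delta\ge\exp(-C_0n\eta^2\ln A/\ln H)$.
\end{proof}

\end{document}
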